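\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,fullpage}
\usepackage{thmtools,thm-restate}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Tlev}{\mathcal{T}_{\mathrm{lev}}}
\newcommand{\htau}{\widehat{\tau}}
\newcommand{\tG}{\widetilde{G}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\MM}{MM}
\DeclareMathOperator{\polylog}{polylog}

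\title{Computing Lewis weights to high precision\\ with logarithmically many leverage score computations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a randomized algorithm that computes $\eps$-estimates of the $\ell_p$-Lewis weights of $A\in\R^{m\times n}$, for every $p>2$, from $O(\log(mp/\eps))$ leverage score computations and $O(p\log(mp/\eps))$ single linear solves in matrices $A^\top DA$. For $p\ge4$, earlier methods use $O(p^2\log(mp/\eps))$ leverage score computations (Gribling, Sidford, and Zhang, 2026) or $O(p\log(mp/\eps))$ of them (Padmanabhan, 2026), and each one costs $n$ such solves. With an additional reduction for large $p$, the total number of solves falls from $\Ot(np)$ to $\Ot(n+\sqrt{np})$. With classical matrix arithmetic the running time is $\Ot(mn^2)$ for all $p\le n$, which is the cost of one dense leverage score computation up to logarithmic factors. The main tool is a coupling of Gaussian sketches whose error is paid for by the progress of the Lewis fixed-point iteration.
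\end{abstract}

\section{Introduction}

The \emph{$\ell_p$-Lewis weights} of a matrix $A\in\R^{m\times n}$ describe how much each row contributes to the norm $x\mapsto\|Ax\|_p$~\cite{Lew78}. They are used as sampling probabilities for subspace embeddings~\cite{CP15}, and as weights in interior point methods~\cite{LS19} and $\ell_p$-regression~\cite{JLS22}.

We assume throughout that $A$ is \emph{non-degenerate}: it has rank $n$, and its rows $a_1^\top,\dots,a_m^\top$ are nonzero. Its \emph{leverage scores} are $\sigma(A)_i\coloneqq a_i^\top(A^\top A)^{-1}a_i$. Lewis weights are defined from them by a fixed-point equation.

\begin{definition}[Lewis weights and estimates]
The $\ell_p$-Lewis weights $\sigma_p(A)$ are the unique~\cite{Lew78,CP15} vector $w\in\R^m_{>0}$ with $w=\sigma(\Diag(w)^{\frac12-\frac1p}A)$. A vector $\widehat w$ is an \emph{$\eps$-estimate} of $\sigma_p(A)$ if $(1-\eps)\sigma_p(A)\le\widehat w\le(1+\eps)\sigma_p(A)$ entrywise.
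\end{definition}

Algorithms in this area are built from two primitives, each of which takes a positive diagonal matrix $D$. A \emph{leverage score computation} returns $\sigma(DA)$. A \emph{linear solve} returns $(A^\top DA)^{-1}c$ for one vector $c$. Exact leverage scores can be obtained from $n$ solves. Sketching gives them to relative error $\eta$ from $O(\eta^{-2}\log m)$ solves~\cite{SS08}, which saves nothing at high precision. The fastest known high-precision algorithms for Lewis weights pay for a leverage score computation in every iteration, and their number of iterations is polynomial in $p$. This leads to the question we study.
\begin{center}
\emph{Can almost all of the leverage score computations used to estimate $\sigma_p(A)$\\ be replaced by a constant number of linear solves each?}
\end{center}
We show that all but logarithmically many can.

\subsection{Prior work}

For $p<4$, Cohen and Peng~\cite{CP15} compute Lewis weights by iterating a multiplicative contraction. For larger $p$, Lee and Sidford~\cite{LS19} gave a high-precision method based on a homotopy in $p$, with a number of iterations that is polynomial in $n$. Fazel, Lee, Padmanabhan, and Sidford~\cite{FLPS22} showed that $O(p^3\log(mp/\eps))$ leverage score computations suffice for $p\ge4$. Gribling, Sidford, and Zhang~\cite{GSZ26} reduced this to $O(p^2\log(mp/\eps))$ by means of local relative smoothness. They also raised the problem of controlling the range of the matrices $D$.

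The best bound we know of is due to Padmanabhan~\cite{Pad26}, who reports that Li Chen found it independently. The iteration $w\leftarrow\sigma(\Diag(w)^{\frac12-\frac1p}A)$ of Lee~\cite{Lee16} contracts the KL divergence from $\sigma_p(A)$ by a factor $1-2/p$. It therefore needs $O(p\log(p\sqrt m/\eps))$ leverage score computations. That analysis tolerates a relative error of $O(\eps/(p^2\sqrt n))$ in the scores, an accuracy at which sketching takes more than $n$ solves.

Cheaper iterations are known at low precision. Sketched leverage scores are used for the John ellipsoid in~\cite{CCLY19} and for one-sided approximations of Lewis weights in~\cite{JLS22}. Woodruff and Yasuda~\cite{WY24} speed up the John ellipsoid iteration by postponing its accurate leverage score computations and doing them in batches. None of these methods has a logarithmic dependence on $1/\eps$.

\subsection{Our results}

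Let $\eps,\delta\in(0,1)$ be the accuracy and the failure probability. We write
\[
\Lambda\coloneqq\log\frac{mp}{\eps\delta},
\]
and $\Ot$ hides powers of $\Lambda$. Table~\ref{tab:summary} compares our bounds with the earlier ones.

\begin{table}[ht]
\centering\small
\begin{tabular}{cccc}
\hline
Leverage score computations & Further solves & Total in solves & Reference\\ \hline\hline
$O(p^3\Lambda)$ & none & $O(np^3\Lambda)$ & \cite{FLPS22}\\
$O(p^2\Lambda)$ & none & $O(np^2\Lambda)$ & \cite{GSZ26}\\
$O(p\Lambda)$ & none & $O(np\Lambda)$ & \cite{Pad26}\\ \hline
$O(\Lambda)$ & $O(p\Lambda)$ & $O((n+p)\Lambda)$ & Algorithm~\ref{alg:main}\\
$\Ot(1+\sqrt{p/n})$ & $\Ot(\min\{p,\sqrt{np}\})$ & $\Ot(n+\sqrt{np})$ & Algorithm~\ref{alg:large}\\ \hline
\end{tabular}
\caption{The cost of an $\eps$-estimate for $p\ge4$. The third column counts a leverage score computation as $n$ solves. The first three algorithms are deterministic and the last two are randomized.}
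\label{tab:summary}
\end{table}

Put $\tau_i(v)\coloneqq a_i^\top(A^\top\Diag(v)A)^{-1}a_i$. Our first algorithm repeats the update
\begin{equation}\label{eq:update}
\boxed{\quad v^{(t+1)}_i=\clip\Big(\big(v^{(t)}_i\,\htau^{(t)}_i\big)^{1-2/p}\Big),\qquad i\in[m].\quad}
\end{equation}
Here $\clip$ is the projection onto an interval $[\nu,1]$, and $\htau^{(t)}$ is a random estimate of $\tau(v^{(t)})$. The estimate is formed from a constant number of solves and the exact scores at an \emph{anchor} point, which is changed only rarely.

\begin{restatable}{theorem}{thmmain}\label{thm:main}
Let $p>2$. Algorithm~\ref{alg:main} with $b=2$ returns an $\eps$-estimate of $\sigma_p(A)$ with probability at least $1-\delta$. It uses $O(\Lambda)$ leverage score computations, $O(p\Lambda)$ linear solves, and $O(\nnz(A))$ other operations per solve. For any integer $2\le b\le e^\Lambda$, the same holds with $O(\Lambda/\log b)$ leverage score computations and $O(bp\Lambda)$ solves. All matrices $D$ passed to either primitive have diagonal entries between $(\eps\delta/(mp))^{O(1)}$ and $1$.
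\end{restatable}

For example, if $m,p,1/\eps,1/\delta$ are polynomial in $n$, then a \emph{constant} number of leverage score computations and $\Ot(pn^{0.01})$ solves suffice. The last assertion of the theorem gives a polynomial bound on the range of $D$, the quantity that~\cite{GSZ26} asked to control.

When $p$ is much larger than $n$, the solves dominate the cost. For this regime we reduce the exponent $p$ to exponents of order $n\log m$.

\begin{restatable}{theorem}{thmlarge}\label{thm:large}
Let $p>2$. There is $q=\Theta(n\log(em))$ such that Algorithm~\ref{alg:large} computes an $\eps$-estimate of $\sigma_p(A)$ from $O(1+\sqrt{p/q}\,\log(p/\eps))$ estimates of Lewis weights of row rescalings of $A$, each with exponent at most $\min\{p,50q\}$ and accuracy $(\eps/(np))^{O(1)}$. If these are computed by Algorithm~\ref{alg:main}, then success probability $1-\delta$ is reached with a total of
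\[
O\big(n\Lambda+\sqrt{np\log(em)}\,\Lambda^2\big)=\Ot(n+\sqrt{np})
\]
linear solves, including those spent on leverage scores.
\end{restatable}

The saving comes from making iterations cheaper. Merely replacing $p$ by $\sqrt p$ in the number of exact iterations would leave $n\sqrt p$ solves, which is more by a factor of about $\sqrt{\min\{n,p\}}$.

A solve with a new matrix can be as expensive as a factorization, so fewer solves need not mean less time. We show that the systems arising in our algorithms are cheap on average. Fix $\omega\in(2,3]$ such that $n\times n$ matrices can be multiplied in time $O(n^\omega)$. A leverage score computation then takes time $O(\Tlev)$, where
\[
\Tlev\coloneqq\min\{mn^{\omega-1},\ n\cdot\nnz(A)+n^\omega\}.
\]
Let $\MM(r)\ge n^2$ be the time to multiply an $n\times n$ matrix by an $n\times\lceil r\rceil$ matrix.

\begin{restatable}{theorem}{thmtime}\label{thm:time}
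Let $p>2$. With probability at least $1-\delta$, an $\eps$-estimate of $\sigma_p(A)$ can be computed within either of the expected running times
\[
\Ot\big(\Tlev+p\cdot\nnz(A)+p\cdot\MM(n/p)\big)
\qquad\text{and}\qquad
\Ot\big((n+\sqrt{np})(\nnz(A)+n^2)\big).
\]
\end{restatable}

The previous bound was $\Ot(p\,\Tlev)$~\cite{Pad26}. For $p\le n$ we have $p\cdot\MM(n/p)=O(p^{3-\omega}n^\omega)$. Thus with classical multiplication ($\omega=3$) the time is $\Ot(\Tlev)$ for every $p\le n$. With fast multiplication it is $\Ot(mn^{\omega-1})$ whenever $p\le n^{\omega-2}$ and $m\ge p^{3-\omega}n$.

Our algorithms use solves and products with $A$, so they give no bound for the more restrictive model in which only the vectors $\sigma(DA)$ can be observed. Running times count exact operations on reals, including powers and Gaussian samples. We make no claim about bit complexity.

\subsection{Approach}

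The outline of Algorithm~\ref{alg:main} is that of the variance-reduced gradient method of Johnson and Zhang~\cite{JZ13}, with growing epochs as in~\cite{AY16}. See~\cite{DEH21} for variance reduction under relative smoothness. Those methods sample a term of a finite sum. Here the expensive object is the diagonal of $A(A^\top\Diag(v)A)^{-1}A^\top$, and the work lies in finding a suitable estimator for it.

We start from a variant of the contraction of~\cite{Pad26}. For an entropy-like distance $K$ to the solution, an exact step satisfies
\[
(1+2/p)K(v^+)\le K(v)-\Psi(v),
\]
where $\Psi(v)\ge0$ equals $\sum_i\sigma_p(A)_i\log\tau_i(v)$ plus an affine function. The contraction needs only the sign of $\Psi$. We use its size to absorb the sampling error.

Let $u$ be the anchor. With three solves we sample, for all rows at once, pairs of Gaussians with variances $\tau_i(v)$ and $\tau_i(u)$ and covariance $\tau_i(\frac{u+v}2)$. Their correlations $\rho_i$ satisfy
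\begin{equation}\label{eq:key}
\sum_i\sigma_p(A)_i(1-\rho_i^2)\le-\sum_i\sigma_p(A)_i\log\rho_i^2=\Psi(u)+\Psi(v)-2\Psi\big(\tfrac{u+v}2\big).
\end{equation}
A corrected ratio of sample variances turns $k$ such samples into a positive, unbiased estimate of $\tau_i(v)$ whose logarithm has bias $O((1-\rho_i^2)/k)$. Hence a constant $k$ suffices, even when $u$ and $v$ are far from each other and from the solution. Ratio estimators of a variance are classical~\cite{Isa83}, and control variates have been used for matrix diagonals~\cite{APJ18}. What we add is the choice of coupling and its link~\eqref{eq:key} to the progress of the iteration.

Theorem~\ref{thm:large} combines a homotopy in $p$, as in~\cite{LS19}, with an implicit form of the heavy-ball method~\cite{Pol64}. It follows the pattern of acceleration through inexact proximal steps~\cite{MS13,FGKS15,LMH15}. The point specific to our problem is that an $\ell_q$-Lewis weight computation is an accurate enough proximal step. For Theorem~\ref{thm:time} we precondition each system by the matrix at the anchor. Only $O(\Psi(u)+\Psi(v))$ eigenvalues are then far from $1$, and these counts add up to $O(n\log(em))$ in expectation over the whole run.

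\subsection{Preliminaries: paper organization and notation}

Section~\ref{sec:framework} analyzes~\eqref{eq:update} for an abstract estimator, and Section~\ref{sec:main} constructs the estimator. Section~\ref{sec:large} treats large $p$, and Section~\ref{sec:time} bounds the running time.

\paragraph{General notation.} Products, powers, absolute values, and inequalities of vectors are entrywise. We write $U,V,C$ for $\Diag(u),\Diag(v),\Diag(c)$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. Also $\|\cdot\|_F$ is the Frobenius norm, $\|x\|_G^2=x^\top Gx$, and $\ip XY=\tr(X^\top Y)$. Logarithms are natural, and $\phi(x)\coloneqq x-1-\log x\ge0$.

\paragraph{Lewis weight notation.} Let $\alpha=\alpha_p\coloneqq\frac2{p-2}$ and $\beta=\beta_p\coloneqq1/\alpha$, so that $\frac1{1+\alpha}=1-\frac2p$ and $1+\beta=\frac p2$. Let $H(v)\coloneqq A^\top VA$. Since $v\,\tau(v)=\sigma(V^{1/2}A)$, one leverage score computation gives $\tau(v)$, and $\ip v{\tau(v)}=n$. Put
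\[
w^*\coloneqq\sigma_p(A),\qquad v^*\coloneqq(w^*)^{1-2/p},\qquad\tau^*\coloneqq\tau(v^*)=(v^*)^\alpha=(w^*)^{2/p}.
\]
These vectors have entries in $(0,1]$, $w^*=v^*\tau^*$ sums to $n$, and $v^*$ is the only positive solution of $\tau(v)=v^\alpha$. Multiplying $A$ on the right by an invertible matrix changes neither $\tau$ nor the iterates of Algorithms~\ref{alg:main} and~\ref{alg:large}. In their analysis we therefore assume that
\[
H(v^*)=I,\qquad\text{so that}\qquad\tau_i^*=\|a_i\|^2\quad\text{and}\quad\ip{\tau^*}v=\tr H(v).
\]

\section{Anchored fixed-point iteration framework}\label{sec:framework}

In this section we show that~\eqref{eq:update} converges linearly with few changes of anchor, provided that the estimator has two properties. For $v\in\R^m_{>0}$ define
\[
K(v)\coloneqq\sum_iw_i^*\,\phi\Big(\frac{v_i}{v_i^*}\Big),\qquad
\Psi(v)\coloneqq\sum_iw_i^*\log\frac{\tau_i(v)}{\tau_i^*}+\ip{\tau^*}v-n.
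\]

\begin{definition}[Anchored estimate]\label{def:anchored}
Let $u,v\in\R^m_{>0}$. A random vector $\htau\in\R^m_{>0}$ is a \emph{$k$-anchored estimate} of $\tau(v)$ with anchor $u$ if
\[
\E\htau=\tau(v)\qquad\text{and}\qquad
\E\sum_iw_i^*\log\frac{\tau_i(v)}{\htau_i}\le\frac4k\Big(\Psi(u)+\Psi(v)-2\Psi\big(\tfrac{u+v}2\big)\Big).
\]
\end{definition}

Fix an integer $b\ge2$ and a real number $\Gamma>1$. Let $\mu\coloneqq1+2/p$ and $\nu\coloneqq1/(30mb\Gamma)$. We divide the iterations into consecutive intervals $I_0,I_1,\dots,I_J$, called epochs, with weights $S_j\coloneqq\sum_{t\in I_j}\mu^t$. Take $I_0=\{0\}$, and let $I_j$ be the shortest interval following $I_{j-1}$ for which $S_j\ge bS_{j-1}$. Stop at the first $J$ with $S_J\ge\Gamma$, and let $T$ be the total number of iterations. The anchor in epoch $j$ is $u^{(j)}$, where
\begin{equation}\label{eq:anchor}
u^{(0)}=v^{(0)}\coloneqq\frac nm\mathbf 1,\qquad u^{(j+1)}\coloneqq\frac1{S_j}\sum_{t\in I_j}\mu^tv^{(t)}.
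\end{equation}
All iterates and anchors lie in $[\nu,1]^m$, so the expectations below are finite.

\begin{proposition}\label{prop:framework}
Suppose that for every $j\le J$ and $t\in I_j$, conditionally on the earlier iterations, $\htau^{(t)}$ is entrywise within a factor $e^{\pm\nu}$ of a $48b$-anchored estimate of $\tau(v^{(t)})$ with anchor $u^{(j)}$. Then the iterates of~\eqref{eq:update} satisfy
\[
\sum_{t<T}\mu^t\,\E\Psi(v^{(t)})\le2n\log\frac{em}n,\qquad
\sum_{j=1}^JS_j\,\E\Psi(u^{(j)})\le6bn\log\frac{em}n,\qquad
\E\Psi(u^{(J+1)})\le\frac{2m}\Gamma.
\]
Moreover, $J\le\lceil\log_b\Gamma\rceil$ and $T\le1+p\log(3b\Gamma)$.
\end{proposition}

The factor $e^{\pm\nu}$ is needed only in Section~\ref{sec:time}. The proof rests on two lemmas. In the first, the convexity of $\log\tau_i$ is known from~\cite{CCLY19}, and the passage from a log-determinant divergence to estimates follows~\cite{GSZ26}.

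\begin{lemma}\label{lem:psi}
The function $\Psi$ is convex, and
\[
\Psi(v)\ge\Psi_0(v)\coloneqq\tr H(v)-n-\log\det H(v)\ge0.
\]
If $\Psi(v)\le\eps^2/(4p^2)$, then $\tau(v)^{p/2}$ is an $\eps$-estimate of $\sigma_p(A)$.
\end{lemma}

\begin{proof}
The function $1/\tau_i(v)=\min\{x^\top H(v)x:a_i^\top x=1\}$ is positive and concave in $v$. Hence $\log\tau_i$ and $\Psi$ are convex.

The unit vectors $\bar a_i=a_i/\|a_i\|$ satisfy $\sum_iw_i^*\bar a_i\bar a_i^\top=H(v^*)=I$. Write $H=H(v)$. Jensen's inequality in an eigenbasis of $H$ gives
\[
\sum_iw_i^*\log\frac{\tau_i(v)}{\tau_i^*}=\sum_iw_i^*\log(\bar a_i^\top H^{-1}\bar a_i)\ge\sum_iw_i^*\,\bar a_i^\top\log(H^{-1})\,\bar a_i=-\log\det H.
\]
Thus $\Psi(v)\ge\Psi_0(v)=\sum_j\phi(\lambda_j)$, where the $\lambda_j$ are the eigenvalues of $H$.

Let $\eta=\eps/p\le\frac12$. Since $\phi(1\pm\eta)\ge\eta^2/2-\eta^3/3>\eta^2/4$, the bound $\Psi(v)\le\eta^2/4$ forces $|\lambda_j-1|\le\eta$ for all $j$. Then $\tau_i(v)^{p/2}/w_i^*$ is at least $(1+\eta)^{-p/2}\ge1-\eps$ and at most $(1-\eta)^{-p/2}\le(1-\eps/2)^{-1}\le1+\eps$.
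\end{proof}

\begin{lemma}\label{lem:step}
Let $v,\htau\in\R^m_{>0}$ and $v^+=\clip((v\htau)^{1-2/p})$. Then
\[
\mu K(v^+)\le K(v)-\Psi(v)+\ip v{\htau-\tau(v)}+\sum_iw_i^*\log\frac{\tau_i(v)}{\htau_i}+2m\nu.
\]
\end{lemma}

\begin{proof}
Let $\tilde v=(v\htau)^{1/(1+\alpha)}$. Bernoulli's inequality gives $(1+\alpha)\phi(x)\le\phi(x^{1+\alpha})$. Since $\mu\le1+\alpha$,
\[
\mu K(\tilde v)\le\sum_iw_i^*\,\phi\Big(\frac{v_i\htau_i}{w_i^*}\Big)
=\ip v{\htau}-n-\sum_iw_i^*\log\frac{v_i\tau_i(v)}{v_i^*\tau_i^*}+\sum_iw_i^*\log\frac{\tau_i(v)}{\htau_i}.
\]
Here $n=\ip v{\tau(v)}$, and the definitions give $-\sum_iw_i^*\log\frac{v_i\tau_i(v)}{v_i^*\tau_i^*}=K(v)-\Psi(v)$.

It remains to account for the clipping. The function $x\mapsto w_i^*\phi(x/v_i^*)$ is increasing on $[1,\infty)$ because $v_i^*\le1$, and its derivative is at most $\tau_i^*\le1$ everywhere. So $K(v^+)\le K(\tilde v)+m\nu$, and the claim follows from $\mu\le2$.
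\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:framework}]
We first check that $S_j\le3bS_{j-1}$. If $|I_j|=1$, then $S_j\le2S_{j-1}$ because $\mu\le2$. Otherwise, the terms of $S_j$ other than the last sum to less than $bS_{j-1}$, and the last term is at most twice the one before it. Consequently
\[
b^j\le S_j,\qquad\mu^{T-1}\le S_J\le3b\Gamma,\qquad\sum_{t<T}\mu^t\le2S_J\le6b\Gamma.
\]
The bounds on $J$ and $T$ follow, as $\log\mu\ge1/p$.

Put $k=48b$, $K_t=\E K(v^{(t)})$, and $\psi_t=\E\Psi(v^{(t)})$. Take expectations in Lemma~\ref{lem:step}. The factor $e^{\pm\nu}$ adds at most $(e^\nu-1)n+\nu n\le3m\nu$ to the right side. Since $\Psi\ge0$, for $t\in I_j$ we get
\begin{equation}\label{eq:recursion}
\mu K_{t+1}\le K_t-\psi_t+\frac4k\big(\psi_t+\E\Psi(u^{(j)})\big)+5m\nu.
\end{equation}
For $t=0$ the term with $4/k$ can be omitted, since the bound in Definition~\ref{def:anchored} is zero when $u=v$.

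Let $\Sigma=\sum_{t<T}\mu^t\psi_t$. Convexity of $\Psi$ and $S_j\le3bS_{j-1}$ give $\sum_{j=1}^JS_j\E\Psi(u^{(j)})\le3b\Sigma$. Multiply~\eqref{eq:recursion} by $\mu^t$ and sum over $t$. The terms $\mu^tK_t$ telescope, and $K_T\ge0$, so
\[
\Sigma\le K_0+\frac{4+12b}k\,\Sigma+30m\nu b\Gamma\le K_0+\frac\Sigma2+1.
\]
As $\tau^*,v^*\le\mathbf 1$, we have $K_0=\ip{\tau^*}{v^{(0)}}-n+\sum_iw_i^*\log(v_i^*m/n)\le n\log(m/n)$. Hence $\Sigma\le2n\log(em/n)\le2m$, which proves the first two bounds. Finally, $\E\Psi(u^{(J+1)})\le\Sigma/S_J\le2m/\Gamma$ by convexity.
\end{proof}

\section{Algorithm based on coupled Gaussian sketches}\label{sec:main}

In this section we construct a $k$-anchored estimate from $\tau(u)$ and $3k$ linear solves, and deduce Theorem~\ref{thm:main}.

\subsection{Properties of the estimator}

Let $u,v\in\R^m_{>0}$ and $\bar v=(u+v)/2$. Draw independent $g,g'\sim N(0,I_m)$ and solve for
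\begin{equation}\label{eq:coupling}
\begin{gathered}
x^\circ=H(u)^{-1}A^\top U^{1/2}g,\qquad x'=H(v)^{-1}A^\top V^{1/2}g',\\
x=H(\bar v)^{-1}A^\top\big(U^{1/2}g+\tfrac12(U-V)Ax'\big).
\end{gathered}
\end{equation}
Repeat this $k$ times independently. For each row $i$, collect the values $a_i^\top x$ in $\xi_i\in\R^k$ and the values $a_i^\top x^\circ$ in $\zeta_i\in\R^k$. With $\angle(\xi,\zeta)$ denoting the angle between two vectors, the estimator is
\begin{equation}\label{eq:estimator}
\htau_i\coloneqq\tau_i(u)\,R(\xi_i,\zeta_i),\qquad
R(\xi,\zeta)\coloneqq\frac{\|\xi\|^2}{\|\zeta\|^2}\Big(1-\frac2{k-1}\sin^2\angle(\xi,\zeta)\Big).
\end{equation}

\begin{proposition}\label{prop:estimator}
For $k\ge9$, the vector~\eqref{eq:estimator} is a $k$-anchored estimate of $\tau(v)$ with anchor $u$.
\end{proposition}

We first find the joint law of the sketches and then analyze $R$.

\begin{lemma}\label{lem:coupling}
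The pair $(a_i^\top x,a_i^\top x^\circ)$ is a centered Gaussian vector with variances $\tau_i(v)$ and $\tau_i(u)$ and covariance $\tau_i(\bar v)$.
\end{lemma}

\begin{proof}
All vectors in~\eqref{eq:coupling} are linear in $(g,g')$. Write $H_u,H_v,\bar H$ for $H(u),H(v),H(\bar v)$. The vector $A^\top U^{1/2}g$ has covariance $H_u$, so $x^\circ$ has covariance $H_u^{-1}$. Likewise $x'$ has covariance $H_v^{-1}$, and it is independent of $g$. The covariance of $\bar Hx$ is therefore
\[
H_u+\tfrac14(H_u-H_v)H_v^{-1}(H_u-H_v)=\tfrac14\big(H_uH_v^{-1}H_u+2H_u+H_v\big)=\bar HH_v^{-1}\bar H.
\]
So $x$ has covariance $H_v^{-1}$. Finally, $\E[x(x^\circ)^\top]=\bar H^{-1}H_uH_u^{-1}=\bar H^{-1}$.
\end{proof}

\begin{lemma}\label{lem:ratio}
Let $k\ge9$, let $\zeta,h\sim N(0,I_k)$ be independent, and let $\xi=\rho\zeta+sh$ with $\rho^2+s^2=1$. Then $R=R(\xi,\zeta)$ is almost surely positive, $\E R=1$, and $\E[-\log R]\le4s^2/k$.
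\end{lemma}

\begin{proof}
Positivity holds because $k>3$. Let $\vartheta=\angle(\xi,\zeta)$. Then $\|\xi\|^2\sin^2\vartheta$ is the squared length of the projection of $sh$ onto $\zeta^\perp$. Given $\zeta$, its mean is $s^2(k-1)$, and the mean of $\|\xi\|^2$ is $\rho^2\|\zeta\|^2+s^2k$. Thus
\[
\E[R\mid\zeta]=\rho^2+\frac{s^2(k-2)}{\|\zeta\|^2}.
\]
Since $\E\|\zeta\|^{-2}=1/(k-2)$, we get $\E R=1$.

The variables $\log\|\xi\|^2$ and $\log\|\zeta\|^2$ are integrable and have the same law. Using $-\log(1-a)\le a/(1-a)$,
\[
\E[-\log R]=\E\Big[-\log\Big(1-\frac{2\sin^2\vartheta}{k-1}\Big)\Big]\le\frac2{k-3}\,\E\sin^2\vartheta.
\]
The distance from $\zeta$ to the line spanned by $\xi$ is $\|\zeta\|\sin\vartheta$. It is at most $\|\zeta-\rho\xi\|=\|s^2\zeta-\rho sh\|$, so
\[
\E\sin^2\vartheta\le s^4+\rho^2s^2\frac k{k-2}\le\frac{k\,s^2}{k-2}.
\]
The claim follows because $\frac{2k}{(k-2)(k-3)}\le\frac4k$ for $k\ge9$.
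\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:estimator}]
We have $\htau_i/\tau_i(v)=R\big(\xi_i/\sqrt{\tau_i(v)},\,\zeta_i/\sqrt{\tau_i(u)}\big)$. By Lemma~\ref{lem:coupling}, the two arguments are distributed as in Lemma~\ref{lem:ratio} with $\rho_i=\tau_i(\bar v)/\sqrt{\tau_i(u)\tau_i(v)}$. Hence $\E\htau_i=\tau_i(v)$ and
\[
\E\log\frac{\tau_i(v)}{\htau_i}\le\frac4k(1-\rho_i^2)\le-\frac4k\log\rho_i^2=\frac4k\big(\log\tau_i(u)+\log\tau_i(v)-2\log\tau_i(\bar v)\big).
\]
Multiply by $w_i^*$ and sum. The result is $\frac4k(\Psi(u)+\Psi(v)-2\Psi(\bar v))$, since the affine part of $\Psi$ cancels in this expression.
\end{proof}

\subsection{Applying the framework to the estimator}

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{High-precision algorithm using coupled sketches}\label{alg:main}
\KwIn{non-degenerate $A\in\R^{m\times n}$, $p>2$, $\eps,\delta\in(0,1)$, integer $b\ge2$}
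Set $\Gamma=8mp^2/(\delta\eps^2)$, $k=48b$, and $u^{(0)}=v^{(0)}=\frac nm\mathbf 1$. Take $\nu,I_0,\dots,I_J$ from Section~\ref{sec:framework}.\;
\For{$j=0,\dots,J$}{
Compute $\tau(u^{(j)})$.\tcp*{one leverage score computation}
\For{$t\in I_j$}{
Draw $\htau^{(t)}$ from~\eqref{eq:estimator} with $u=u^{(j)}$, $v=v^{(t)}$.\tcp*{$3k$ linear solves}
Compute $v^{(t+1)}$ by~\eqref{eq:update}.\;
}
Compute $u^{(j+1)}$ by~\eqref{eq:anchor}.\;
}
\Return{$\tau(u^{(J+1)})^{p/2}$}
\end{algorithm}

\thmmain*

\begin{proof}
Propositions~\ref{prop:framework} and~\ref{prop:estimator} give $\E\Psi(u^{(J+1)})\le\delta\eps^2/(4p^2)$. By Markov's inequality and Lemma~\ref{lem:psi}, the output is an $\eps$-estimate with probability at least $1-\delta$.

There are $J+2=O(\Lambda/\log b)$ leverage score computations and $3kT=O(bp\Lambda)$ solves. The remaining work consists of $O(1)$ products with $A$ or $A^\top$ and $O(m)$ scalar operations per solve. All weight vectors lie in $[\nu,1]^m$, and $1/\nu=240\,bm^2p^2/(\delta\eps^2)$.
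\end{proof}

\section{An accelerated reduction for large \texorpdfstring{$p$}{p}}\label{sec:large}

In this section we prove Theorem~\ref{thm:large}. Define $q$ by $\beta_q=5\cdot10^5\,n\log(em)$, that is, $q=2\beta_q+2$. If $\beta_p\le50\beta_q$, then $p\le50q$ and no reduction is needed. Otherwise put
\[
\theta\coloneqq\sqrt{\frac{\beta_q}{2\beta_p}}<\frac1{10},\qquad\kappa\coloneqq2\theta^2=\frac{\alpha_p}{\alpha_q}.
\]
We will use that $5n/p\le10^{-5}\theta^2$. As before, $\alpha,\beta,v^*,\tau^*$ refer to the exponent $p$.

The algorithm keeps two approximations $y$ and $\ell$ of $\tau^*$. Let $f\coloneqq(y-(1-\theta)\ell)/\theta$. An \emph{exact step} finds $z\in\R^m_{>0}$ with
\begin{equation}\label{eq:prox}
z^\alpha=y\,\big(\tau(z)/f\big)^\kappa
\end{equation}
and sets
\begin{equation}\label{eq:heavy}
\ell^+=(1-\theta)\ell+\theta\,\tau(z),\qquad y^+=(1-\theta)y+\theta\ell^+=y+\theta^2(\tau(z)-f).
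\end{equation}
Lemma~\ref{lem:oracle} shows that~\eqref{eq:prox} is an $\ell_q$-Lewis weight problem.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{Reduction to exponents $O(n\log(em))$}\label{alg:large}
\KwIn{non-degenerate $A\in\R^{m\times n}$, $p>2$, $\eps\in(0,1)$}
If $\beta_p\le50\beta_q$, compute an $\eps$-estimate of $\sigma_p(A)$ directly and return it.\;
Set $p'=p/2+1$ and recursively compute a $1/(4p^2)$-estimate $w'$ of $\sigma_{p'}(A)$.\;
Set $y=\ell=(w')^{2/p'}$, $\eta=\eps^2/(160np^3)$, and $N=\lceil\frac2\theta\log(8p^2/\eps^2)\rceil$.\;
\For{$t=1,\dots,N$}{
Set $f=(y-(1-\theta)\ell)/\theta$, and abort unless $f>0$. Set $c=(y^{1/\kappa}/f)^{1-2/q}$.\;
Compute an $\eta/2$-estimate $w$ of $\sigma_q(C^{1/2}A)$.\;
Set $\ell\leftarrow(1-\theta)\ell+\theta\,w^{2/q}/c$, and then $y\leftarrow(1-\theta)y+\theta\ell$.\;
}
\Return{$\ell^{p/2}$}
\end{algorithm}

\thmlarge*

\subsection{Properties of the step and the potential}

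\begin{lemma}\label{lem:oracle}
For $y,f\in\R^m_{>0}$, equation~\eqref{eq:prox} has a unique positive solution $z$, which depends continuously on $(y,f)$. With $c=(y^{1/\kappa}/f)^{1-2/q}$, it satisfies $\tau(z)=\sigma_q(C^{1/2}A)^{2/q}/c$.
\end{lemma}

\begin{proof}
Equation~\eqref{eq:prox} says that $\tau(z)=c^{-1-\alpha_q}z^{\alpha_q}$. With $z=cv$ this becomes $c\,\tau(cv)=v^{\alpha_q}$. The left side is the map $\tau$ of the matrix $C^{1/2}A$, evaluated at $v$. So the only solution is $v=\sigma_q(C^{1/2}A)^{1-2/q}$, and the formula for $\tau(z)$ follows.

The map $z\mapsto c^{-1-\alpha_q}z^{\alpha_q}-\tau(z)$ has a positive definite Jacobian, since $-\tau$ is the gradient of the convex function $-\log\det H$. The implicit function theorem gives continuity.
\end{proof}

For positive vectors $z,y$, consider the gap in Young's inequality,
\[
\Delta(z,y)\coloneqq\sum_i\Big(\frac{z_i^{1+\alpha}}{1+\alpha}+\frac{y_i^{1+\beta}}{1+\beta}-z_iy_i\Big),\qquad P(y)\coloneqq\Delta(v^*,y).
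\]
Its $i$th term is nonnegative, is convex in $y_i$, and vanishes at $y_i=z_i^\alpha$. In particular $P(\tau^*)=0$. The function $L_z(y)\coloneqq P(y)-\Delta(z,y)$ is affine with gradient $z-v^*$, and $L_z(\tau^*)\le0$. Thus
\begin{equation}\label{eq:affine}
L_z(y)\le\ip{y-\tau^*}{z-v^*}.
\end{equation}

The analysis also tracks a symmetric matrix $X$ with $\ell_i\approx\tau_i^*+a_i^\top Xa_i$. Define
\[
\err(\ell,X)\coloneqq\max_i\frac{|\ell_i-\tau_i^*-a_i^\top Xa_i|}{\tau_i^*},\qquad
\cE(y,\ell,X)\coloneqq P(y)+\tfrac12\|X\|_F^2+6n\err(\ell,X).
\]
Since $|a_i^\top Xa_i|\le\|X\|\tau_i^*$, we always have
\begin{equation}\label{eq:ell}
|\ell-\tau^*|\le\big(\sqrt{2\cE}+\cE/6\big)\tau^*.
\end{equation}
Call $(y,\ell,X)$ \emph{good} if $\cE\le5\cdot10^{-5}\theta^2$ and $|y-\tau^*|\le\frac\theta{50}\tau^*$. The good triples form a convex set that contains $(\tau^*,\tau^*,0)$. The bound on $\cE$ alone implies
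\begin{equation}\label{eq:good}
\|X\|_F\le\frac\theta{100}\qquad\text{and}\qquad|\ell-\tau^*|\le\frac\theta{50}\tau^*.
\end{equation}
Hence every good triple has $|f-\tau^*|\le\tau^*/25$, and in particular $f>0$.

The next two lemmas handle inexact data and the initial point.

\begin{lemma}\label{lem:perturb}
Suppose that $\cE(y,\ell,X)\le1$ and $\frac12\tau^*\le y\le2\tau^*$. If $|\tilde y-y|\le\gamma\tau^*$ and $|\tilde\ell-\ell|\le\gamma\tau^*$ with $\gamma\le1/p$, then $\cE(\tilde y,\tilde\ell,X)\le\cE(y,\ell,X)+10np\gamma$.
\end{lemma}

\begin{proof}
We have $\sum_iy_i^{1+\beta}/(1+\beta)\le P(y)+\ip{v^*}y\le3n$. Replacing $y$ by $\tilde y$ multiplies this sum by at most $(1+2\gamma)^{p/2}\le1+2p\gamma$. The linear term of $P$ changes by at most $n\gamma$, and $\err$ changes by at most $\gamma$. The total increase is at most $6np\gamma+7n\gamma\le10np\gamma$.
\end{proof}

\begin{lemma}\label{lem:warm}
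Let $w'$ be a $1/(4p^2)$-estimate of $\sigma_{p'}(A)$, where $p'=p/2+1$, and let $y=\ell=(w')^{2/p'}$. There is an $X$ such that $(y,\ell,X)$ is good and $\cE(y,\ell,X)\le3\cdot10^{-5}\theta^2$.
\end{lemma}

\begin{proof}
Let $v=\sigma_{p'}(A)^{1-2/p'}$. As $\alpha_{p'}=2\alpha$, we have $\tau'\coloneqq\tau(v)=v^{2\alpha}$, $v\le\mathbf 1$, and $\sum_iv_i^{1+2\alpha}=n$. Convexity of $\Delta(v,\cdot)$, which vanishes at $v^\alpha$, gives
\[
\Delta(v,\tau')\le\ip{(\tau')^\beta-v}{\tau'-v^\alpha}=\sum_iv_i^{1+\alpha}(1-v_i)(1-v_i^\alpha)\le\alpha\sum_iv_i^{1+\alpha}\log\frac1{v_i}.
\]
The indices with $v_i\le1/(em)$ contribute at most $\log(em)$ to the last sum. The others have $v_i^{-\alpha}\le(em)^\alpha\le2$, so they contribute at most $2n\log(em)$. Therefore
\[
\Delta(v,\tau')\le3\alpha n\log(em)=1.2\cdot10^{-5}\theta^2.
\]

Take $X=H(v)^{-1}-I$, so that $\err(\tau',X)=0$, and let $\lambda_j$ be the eigenvalues of $H(v)^{-1}$. By~\eqref{eq:affine},
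\[
P(\tau')-\Delta(v,\tau')\le\ip{\tau'-\tau^*}{v-v^*}=\ip X{H(v)-I}=-\sum_j\frac{(\lambda_j-1)^2}{\lambda_j}.
\]
In particular the last sum is less than $\frac12$, which forces $\lambda_j\in[\frac12,2]$. So the sum is at least $\frac12\|X\|_F^2$. This gives $\cE(\tau',\tau',X)\le\Delta(v,\tau')$ and $\frac12\tau^*\le\tau'\le2\tau^*$.

Now $|y-\tau'|\le\tau^*/(2p^2)$. By Lemma~\ref{lem:perturb}, passing from $(\tau',\tau')$ to $(y,\ell)$ adds at most $5n/p\le10^{-5}\theta^2$ to $\cE$. The triple is good by~\eqref{eq:good}, because $y=\ell$.
\end{proof}

\subsection{Potential decrease in Algorithm~\ref{alg:large}}

\begin{lemma}\label{lem:decrease}
Let $(y,\ell,X)$ be good, and let $z,\ell^+,y^+$ be given by the exact step. Put $E=H(z)^{-1}-I$ and $X^+=(1-\theta)X+\theta E$. Then $\|E\|\le\frac1{50}$ and
\[
\cE(y^+,\ell^+,X^+)\le(1-\theta/2)\,\cE(y,\ell,X).
\]
\end{lemma}

\begin{proof}
We prove both conclusions under the assumption $\|E\|\le\frac1{10}$, and remove the assumption at the end. Write $G=H(z)$ and $\gamma=\err(\ell,X)$. Since $\tau_i(z)=\tau_i^*+a_i^\top Ea_i$, we have $\err(\ell^+,X^+)=(1-\theta)\gamma$.

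\emph{The change in $P$.} The ratios $r_i=\tau_i(z)/f_i$ lie in $[0.86,1.15]$. By~\eqref{eq:prox}, \eqref{eq:heavy}, and the mean value theorem, there is $\bar r_i$ between $1$ and $r_i$ such that
\[
z_i^\alpha-y_i=\kappa y_i\bar r_i^{\,\kappa-1}(r_i-1),\qquad y_i^+-y_i=\tfrac\kappa2f_i(r_i-1).
\]
So $y_i^+=y_i+\lambda_i(z_i^\alpha-y_i)$ with $\lambda_i=f_i\bar r_i^{\,1-\kappa}/(2y_i)\in[\frac13,\frac23]$. Convexity of each term of $\Delta(z,\cdot)$ gives $\Delta(z,y^+)\le\frac23\Delta(z,y)\le(1-\theta)\Delta(z,y)$. As $L_z$ is affine,
\begin{align}
P(y^+)&=\Delta(z,y^+)+(1-\theta)L_z(y)+\theta L_z(\ell^+)\notag\\
&\le(1-\theta)P(y)+\theta\ip{\ell^+-\tau^*}{z-v^*}\notag\\
&\le(1-\theta)P(y)+\theta\ip{X^+}{G-I}+3n\theta\gamma.\label{eq:P}
\end{align}
The second line uses~\eqref{eq:affine}, and the third uses $\ip{\tau^*}{z+v^*}=\tr G+n\le3n$.

\emph{The size of $E$.} From $G-I=-E(I+E)^{-1}$ we get $\ip E{G-I}\le-\|E\|_F^2/1.1$ and $\|G-I\|_F\le\|E\|_F/0.9$. Insert $X^+=(1-\theta)X+\theta E$ in~\eqref{eq:P} and divide by $\theta^2$. Using $P(y^+)\ge0$, $P(y)+3n\theta\gamma\le\cE$, and~\eqref{eq:good}, we obtain
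\[
\frac{\|E\|_F^2}{1.1}\le5\cdot10^{-5}+\frac{\|E\|_F}{90}.
\]
This implies $\|E\|\le\|E\|_F\le\frac1{50}$.

\emph{The change in $\cE$.} Expanding $\|X^+-\theta E\|_F^2=(1-\theta)^2\|X\|_F^2$ gives
\begin{equation}\label{eq:X}
\tfrac12\|X^+\|_F^2=\tfrac12(1-\theta)^2\|X\|_F^2+\theta\ip{X^+}E-\tfrac12\theta^2\|E\|_F^2.
\end{equation}
The matrix $G-I+E=E^2(I+E)^{-1}$ is positive semidefinite, with trace at most $\|E\|_F^2/0.9$. Also $\|X^+\|\le3\theta/100$. Hence $\theta\ip{X^+}{G-I+E}\le\frac12\theta^2\|E\|_F^2$. Adding~\eqref{eq:P}, \eqref{eq:X}, and $6n(1-\theta)\gamma$ yields
\[
\cE(y^+,\ell^+,X^+)\le(1-\theta)\big(P(y)+\tfrac12\|X\|_F^2\big)+6n(1-\theta/2)\gamma\le(1-\theta/2)\,\cE(y,\ell,X).
\]

\emph{Removing the assumption.} All triples on the segment from $(\tau^*,\tau^*,0)$ to $(y,\ell,X)$ are good. By Lemma~\ref{lem:oracle}, $\|E\|$ varies continuously along this segment. At its start $z=v^*$ and $E=0$. We have shown that $\|E\|$ takes no value in $(\frac1{50},\frac1{10}]$ at a good triple. Hence $\|E\|\le\frac1{50}$ on the whole segment.
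\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:large}]
Suppose that all requested estimates are correct. We use induction on the depth of the recursion, the base case being immediate. Start from the triple of Lemma~\ref{lem:warm}, update $X$ as in Lemma~\ref{lem:decrease}, and let $\cE_t$ be the potential after $t$ iterations.

Suppose the current triple is good. By Lemmas~\ref{lem:oracle} and~\ref{lem:decrease}, $|w^{2/q}/c-\tau(z)|\le\frac\eta2\tau(z)\le\eta\tau^*$. So the computed vectors differ from those of the exact step by at most $\theta\eta\tau^*$. The exact step produces a good triple, by~\eqref{eq:good} and because $y^+$ is a convex combination of $y$ and $\ell^+$. Lemma~\ref{lem:perturb} then gives $\cE_{t+1}\le(1-\theta/2)\cE_t+10np\theta\eta$. Consequently
\[
\cE_{t+1}\le(1-\theta/2)^{t+1}\cE_0+20np\eta,\qquad\text{where}\quad20np\eta=\frac{\eps^2}{8p^2}\le10^{-5}\theta^2.
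\]
Thus $\cE_{t+1}\le4\cdot10^{-5}\theta^2$, and the computed triple is good for the same reason as the exact one. In particular the algorithm does not abort. At the end $\cE_N\le\eps^2/(4p^2)$, and~\eqref{eq:ell} gives $|\ell-\tau^*|\le(\eps/p)\tau^*$. Hence $\ell^{p/2}$ is an $\eps$-estimate.

Each level of the recursion halves $\beta_p$. The numbers of iterations are therefore bounded by a geometric series, and the total number of requested estimates is $M=O(1+\sqrt{p/q}\log(p/\eps))$. Compute each by Algorithm~\ref{alg:main} with $b=2$ and failure probability $\delta/M$. If $\beta_p\le50\beta_q$, the single call takes $O((n+p)\Lambda)$ solves, and $p=O(\sqrt{pq})$. Otherwise each call takes $O(q\Lambda)$ solves, for a total of $O(\sqrt{pq}\,\Lambda^2)$.
\end{proof}

\section{From linear solves to running time}\label{sec:time}

In this section we implement the solves of Algorithm~\ref{alg:main} with the anchor as a preconditioner.

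\thmtime*

Let $r(u,v)$ be the number of eigenvalues of $H(u)^{-1}H(v)$ outside $[\frac12,2]$. We first bound this number, and then bound the cost of a solve in terms of it.

\begin{lemma}\label{lem:outliers}
For $u,v\in\R^m_{>0}$ we have $r(u,\frac{u+v}2)\le r(u,v)\le9(\Psi(u)+\Psi(v))$.
\end{lemma}

\begin{proof}
Let $\lambda_j$ be the eigenvalues of $H(u)^{-1}H(v)$. Those for the midpoint are $(1+\lambda_j)/2$, which gives the first inequality. By Lemma~\ref{lem:psi},
\[
\sum_j\log\frac{(1+\lambda_j)^2}{4\lambda_j}=\Psi_0(u)+\Psi_0(v)-2\Psi_0\big(\tfrac{u+v}2\big)\le\Psi(u)+\Psi(v).
\]
Each term on the left is nonnegative, and it exceeds $\log\frac98>\frac19$ when $\lambda_j\notin[\frac12,2]$.
\end{proof}

Fast solvers for systems with few large singular values are known; see for example~\cite{DY24}. We have outliers at both ends of the spectrum and do not know their number, so we include a proof. It uses standard deflation.

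\begin{lemma}\label{lem:solver}
Let $u,v\in[\nu,1]^m$, $r=r(u,v)$, and $\eta\in(0,\frac12)$. Suppose a square matrix $F$ with $F^\top H(u)F=I$ is given. There is a randomized algorithm that, given $c\in\R^n$, always returns $\tilde x$ with $\|\tilde x-x\|_{H(v)}\le\eta\|x\|_{H(v)}$, where $x=H(v)^{-1}c$. Its expected time is
\[
\big(\nnz(A)+\MM(r+1)+r\,\Tlev/n\big)\cdot\polylog\big(m/(\nu\eta)\big).
\]
\end{lemma}

\begin{proof}
We suppress the polylogarithmic factors. After a change of variables by $F$, the system is $Gx=c$ with $G=F^\top H(v)F$ and $\nu I\preceq G\preceq\nu^{-1}I$. A product with $G$ takes time $O(\nnz(A)+n^2)$. A candidate with $\|G\tilde x-c\|\le\eta\nu\|c\|$ has the required accuracy, and we accept only such candidates.

Below we describe an attempt with a parameter $2\le s\le n/2$. It takes time $\nnz(A)+\MM(s)+s^\omega$, and if $s\ge r$ it succeeds with probability at least $0.8$. Make $\lceil\log n\rceil$ attempts for each of $s=2,4,8,\dots$ up to $n/2$, stopping at the first success. If all fail, solve the system directly in time $O(\Tlev)$.

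The total time is always at most $\Tlev$, which proves the claim if $r>n/4$ or $n<4$. Otherwise the process continues past the first $s\ge r$ with probability at most $1/n$. The claim then follows from $s^\omega\le s\,\Tlev/n$ and $\Tlev/n\le\nnz(A)+n^2$.

\emph{Sketching.} Draw $\Pi$ as in Lemma~\ref{lem:osnap} and form $\widetilde A=\Pi V^{1/2}A$. Keep $\tG=F^\top\widetilde A^\top\widetilde AF$ in factored form, so that multiplying it by $2s$ vectors takes time $\MM(s)$. With probability at least $0.9$ we have $\frac12G\preceq\tG\preceq2G$. In that case at most $r$ eigenvalues of $\tG$ lie outside $[\frac14,4]$.

\emph{Deflation.} Let $Q=(I-\tG/4)^d$. If $s\ge r$, its $(s+1)$st largest singular value is at most $(15/16)^d$. Compute $Y=Q\Omega$ for a standard Gaussian $\Omega\in\R^{n\times2s}$. By Lemma~\ref{lem:hmt} and Markov's inequality, with probability at least $0.9$,
\[
\|(I-P_Y)Q\|\le90\sqrt n\,(15/16)^d\le\nu/200,
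\]
where the last step fixes $d=O(\log(n/\nu))$.

Consider a system $\tG x'=c'$. From $d$ Richardson steps of length $\frac14$, started at zero, we get $x_0=x'-Qx'$. The affine space $x_0+\operatorname{range}(Y)$ contains $x_0+P_YQx'$, which is within $\nu\|x'\|/200$ of $x'$. Since $\tG$ has condition number at most $4/\nu^2$, the point of this space closest to $x'$ in the $\tG$-norm has relative error at most $\frac1{100}$ in that norm. This point is $x_0+Yh$, where $h$ is any solution of the consistent system
\[
Y^\top\tG Yh=Y^\top(c'-\tG x_0).
\]
The system is formed in time $\MM(s)$ and solved in time $O(s^\omega)$~\cite{IMH82}.

\emph{Refinement.} Start from $\tilde x=0$ and iterate $\tilde x\leftarrow\tilde x+\frac12\tG^{-1}(c-G\tilde x)$, applying $\tG^{-1}$ approximately as above. The eigenvalues of $\tG^{-1}G$ lie in $[\frac12,2]$, so each step multiplies $\|\tilde x-x\|_{\tG}$ by at most $\frac34+\frac1{100}$. After $O(\log(1/(\nu\eta)))$ steps the candidate is accepted.
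\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:time}]
Run Algorithm~\ref{alg:main} with $b=2$. At each anchor $u$, compute $\tau(u)$ and an inverse Cholesky factor $F$ of $H(u)$ in time $O(\Tlev)$. Perform the solves in~\eqref{eq:coupling} by Lemma~\ref{lem:solver}.

\emph{Accuracy of the solves.} Consider one iteration, and use the notation of Lemma~\ref{lem:coupling}. We have $\|x^\circ\|_{H_u}\le\|g\|$ and $\|x'\|_{H_v}\le\|g'\|$. Moreover $\frac12H_u\preceq\bar H\preceq H_v/\nu$, and $\frac12\bar H^{-1}(H_u-H_v)$ does not increase the $\bar H$-norm. So with solves of relative accuracy $\eta$, the error in $x$ is at most $\eta(\sqrt2\|g\|+3\nu^{-1/2}\|g'\|)$ in the $\bar H$-norm. It follows that each $\xi_i$ and $\zeta_i$ is computed with Euclidean error at most
\[
5\eta\gamma\sqrt{\tau_i(u)/\nu},
\]
where $\gamma$ is the Euclidean norm of all the vectors $g,g'$ of this iteration taken together.

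This bound can be evaluated. Start with $\eta=\frac14$. Keeping the same $g,g'$, square $\eta$ and redo the solves until, for every $i$, the bound is at most $\nu/20$ times the norms of the computed $\xi_i$ and $\zeta_i$. All these vectors then have relative error at most $\nu/19$. This changes $\log(\|\xi_i\|^2/\|\zeta_i\|^2)$ and $\angle(\xi_i,\zeta_i)$ by at most $\nu/4$ each, and hence changes $\log\htau_i$ by at most $\nu$. Proposition~\ref{prop:framework} and the proof of Theorem~\ref{thm:main} therefore still apply.

The process stops once $\eta\le\nu^2\chi/(200\gamma)$, where $\chi$ is the least of the $2m$ numbers $\|\xi_i\|/\sqrt{\tau_i(v)}$ and $\|\zeta_i\|/\sqrt{\tau_i(u)}$. Here we used $\tau(v)\ge\nu\tau(u)$. Given the earlier iterations, each of these numbers is distributed as the norm of an $N(0,I_k)$ vector. So every fixed moment of the final value of $\log(1/\eta)$ is $\Ot(1)$, conditionally on the earlier iterations.

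\emph{Total time.} For $t\in I_j$ let $r_t=r(u^{(j)},v^{(t)})$. Then $r_0=0$. Lemma~\ref{lem:outliers} and Proposition~\ref{prop:framework}, together with $\mu^t\ge1$ and $S_j\ge|I_j|$, give
\[
\E\sum_{t<T}r_t=O(n\log(em/n)).
\]
Splitting columns into blocks shows that $\MM(r+1)\le(1+rp/n)\MM(n/p)$. Summing the bound of Lemma~\ref{lem:solver} over the $T=\Ot(p)$ iterations gives the first running time.

That running time is at most $\Ot((n+p)(\nnz(A)+n^2))$. Algorithm~\ref{alg:large} requests $\Ot(1+\sqrt{p/n})$ estimates, all with exponent $\Ot(n)$ and all for matrices with $\nnz(A)$ nonzero entries. This gives the second running time.
\end{proof}

\section{Conclusion}

High-precision Lewis weights need only logarithmically many exact leverage score computations. Every other iteration can be carried out with a constant number of linear solves. For $p\le n$, the whole computation then costs as many solves as $O(\log(mp/\eps))$ leverage score computations.

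We have not shown that $n+\sqrt{np}$ solves are necessary. We also do not know whether randomness can be avoided, or whether the term $p\cdot\MM(n/p)$ in Theorem~\ref{thm:time} can be reduced to $pn^2$. The bounded range in Theorem~\ref{thm:main} may be a starting point for an analysis of bit complexity.

\appendix
\section{Technical lemmas}

The following special cases of published results are used only in Lemma~\ref{lem:solver}.

\begin{lemma}[Theorem 9 of~\cite{NN13}]\label{lem:osnap}
There is an efficiently samplable random matrix $\Pi$ with $m$ columns, $n\polylog(2n)$ rows, and $\polylog(2n)$ nonzero entries per column that has the following property. For every fixed $B\in\R^{m\times n}$ with orthonormal columns, all singular values of $\Pi B$ lie in $[\frac34,\frac54]$ with probability at least $0.9$.
\end{lemma}

\begin{lemma}[Theorem 1.1 of~\cite{HMT11}]\label{lem:hmt}
Let $Q\in\R^{n\times n}$, let $2\le s\le n/2$ be an integer, and let $\Omega\in\R^{n\times2s}$ have independent standard Gaussian entries. Let $P_Y$ be the orthogonal projection onto the range of $Y=Q\Omega$. Then $\E\|(I-P_Y)Q\|$ is at most $9\sqrt n$ times the $(s+1)$st largest singular value of $Q$.
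\end{lemma}

\end{document}
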